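\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\begin{document}

\title{Endogenous Deadlines in Optimal Liquidation with Limit Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu\'eant and Lehalle showed that liquidation with limit orders by a CARA agent converges to an Almgren-Chriss problem when the order size $\Delta$ tends to $0$ and the terminal penalty is fixed. The classical Almgren-Chriss problem has mandatory liquidation, that is, an infinite penalty. We let a constant penalty per share $\ell$ tend to infinity as $\Delta\to0$, for every intensity covered by their theorem, and find that non-execution risk can survive as a state constraint. Along subsequences there is a function $\tau$, concave or identically infinite, such that the cost of selling $q_0$ shares in time $T$ diverges if $T<\tau(q_0)$. If $T>\tau(q_0)$, it converges to the Almgren-Chriss cost under the constraint $t+\tau(q(t))\le T$. We give optimal bounds on $\tau$ and compute it for bounded and for regularly varying intensities. For unbounded intensities, the classical model is the limit for all such penalties, horizons and positions if and only if the impact function satisfies $\int^\infty f(v)v^{-2}dv<\infty$. An impact equal to $\eta v$ at high speeds just fails this test: if $\gamma$ is the risk aversion and $\gamma\eta\Delta^2\log\ell\to b<T$, the limit is the Almgren-Chriss problem with horizon $T-b$.
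\end{abstract}

\section{Introduction}

In the models of Almgren and Chriss \cite{AC,Almgren}, a trader chooses a selling speed $v$, pays $f(v)$ per share, bears price risk, and must hold no shares at time $T$. For a CARA agent this leads to a deterministic variational problem \cite{SST}. A standard way to handle the terminal constraint, also when liquidity is stochastic, is to replace it by a penalty and to send the penalty to infinity (see \cite{AJK,ST}).

A second family of models lets the trader choose the price of a limit order, which is executed at a random time. Bayraktar and Ludkovski \cite{BL} obtained a fluid limit for a risk-neutral agent, with intensities that blow up at the reference price. Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT} solved the CARA problem for exponential intensities and studied large penalties at a fixed order size. Their explicit solutions have recently been extended by Yu \cite{Yu}. In a different model of uncertain fills, Bulthuis et al.\ \cite{BCLW} found a relation between the penalty and the admissible horizon.

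The two families were connected by Gu\'eant and Lehalle \cite{GL}. For a general intensity $\Lambda$ and a \emph{fixed} penalty, their Theorem 5.1 shows that the CARA value converges, as the order size $\Delta$ tends to $0$, to the solution of an Almgren-Chriss equation with $f=-\Lambda^{-1}$. Their interpretation is that non-execution risk disappears. The limit problem is a penalized one, and one would like to improve the theorem so that it reaches mandatory liquidation. To our knowledge, the joint limit of small orders and large penalties has not been studied in the literature.

In this paper, we determine how far this improvement can go and what happens beyond that point. We consider a constant penalty per share $\ell\to\infty$. For an unbounded intensity, the answer depends on
$$a=\lim\ \gamma\Delta\max_{0\le x\le\ell}\frac{x}{\Lambda(-x)}\qquad\text{and}\qquad b=\lim\ \gamma\Delta^2\int_0^\ell\frac{dx}{\Lambda(-x)}.$$
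The classical model is the limit, for all horizons and positions, exactly when $a=b=0$. Otherwise, very unlikely runs without execution weigh enough in the expected utility to forbid part of the state space. The agent behaves as if $q$ shares could not be held when less than $\tau(q)$ units of time remain. For finite $a$ and $b$, we show that $\tau$ is concave, however irregular the intensity, and that
$$aq+b\le\tau(q)\le aq+b+\sqrt{2abq}.$$
Thus $b$ is a time reserved for the last orders and $a$ is a time reserved per share. Neither depends on the drift or the volatility.

Several ideas in the proofs are classical. The constant $b$ comes from Osgood's integral test for a scalar ODE. Concavity rests on the fact that a monotone nearest-neighbor system creates no sign change \cite{Karlin,Smillie}. We apply it to the difference between a solution and its translate, in the manner of Kolmogorov, Petrovskii and Piskunov \cite{KPP}. The comparison with a deterministic problem through Jensen's inequality goes back to Gallego and van Ryzin \cite{GvR}.

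Section 2 recalls the model. Section 3 constructs $\tau$. Section 4 identifies the limit of the values outside the boundary case $T=\tau(q_0)$ and studies the optimal inventories. Section 5 lists the functions $\tau$ produced by regularly varying intensities. Section 6 returns to the usual Almgren-Chriss models.

\section{Liquidation with a large penalty: the model}

\subsection{Setup}

We use the model of \cite{GL}. The reference price is a Brownian motion with drift $\mu\in\mathbb R$ and volatility $\sigma\ge0$. A sell order of size $\Delta$ posted at distance $\delta\in\mathbb R$ from this price is executed with intensity $\Lambda(\delta)/\Delta$. Quotes are predictable and bounded from below. Shares left at time $T$ are sold at a discount $\ell>0$ per share. The agent maximizes the expected CARA utility of terminal wealth, with risk aversion $\gamma>0$.

Throughout, $\Lambda$ is \emph{admissible}, meaning that it satisfies the hypotheses of \cite[Theorem 5.1]{GL}:
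$$\Lambda\in C^2(\mathbb R),\qquad\Lambda>0,\qquad\Lambda'<0,\qquad\Lambda\Lambda''<2\Lambda'^2,\qquad\lim_{\delta\to+\infty}\delta\Lambda(\delta)=0.$$
We write
$$g(x)=\Lambda(-x),\quad \bar v=\sup\Lambda\in(0,\infty],\quad \bar h=\sup_\delta\delta\Lambda(\delta),\quad\xi=\gamma\Delta,\quad c(q)=\tfrac12\gamma\sigma^2q^2-\mu q.$$
The impact function is $f=g^{-1}$ on $(0,\bar v)$. We set $L(v)=vf(v)$, with $L(0)=0$ and $L=+\infty$ on $[\bar v,\infty)$. The function $\delta+\Lambda/\Lambda'$ is strictly increasing and equals $-L'(\Lambda(\delta))$. Hence $L$ is strictly convex on $[0,\bar v)$. It is also continuous there, bounded from below by $-\bar h$, and $L(v)/v\to+\infty$ as $v\uparrow\bar v$.

The condition $\Lambda\Lambda''<2\Lambda'^2$ reads $(1/\Lambda)''>0$. Any power law $f(v)=\eta v^\phi$, with $\eta,\phi>0$, prescribed for $v\ge v_0>0$, therefore comes from an admissible intensity. It suffices to extend $1/\Lambda$ to the right of $-f(v_0)$ by its second-order Taylor polynomial.

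\subsection{The system of ODEs and first estimates}

Let $U(s,q)$ be the mark-to-market value minus the certainty equivalent of $q$ shares when the remaining time is $s$. In the notation of \cite{GL}, $U(s,q)=-\theta_\Delta(T-s,q)$. Write $DZ(s,q)=(Z(s,q)-Z(s,q-\Delta))/\Delta$. By \cite[Proposition 3.2 and Theorem 3.1]{GL}, $U$ is the unique solution on $\mathbb R_+\times\Delta\mathbb N$ of
\begin{equation}\label{ode}
\partial_sU=c(q)-h_\Delta(DU)\quad(q\ge\Delta),\qquad U(0,q)=\ell q,\qquad U(s,0)=0,
\end{equation}
where
$$h_\Delta(x)=\sup_\delta\Lambda(\delta)\frac{1-e^{-\xi(\delta+x)}}{\xi}.$$
The optimal quote $\delta^*$ is the maximizer for $x=DU$. By \cite[Lemma 3.1]{GL}, the positive increasing function $h_\Delta$ is $C^1$, and
\begin{equation}\label{quote}
\delta^*-\frac1\xi\log\left(1-\xi\frac{\Lambda(\delta^*)}{\Lambda'(\delta^*)}\right)=-DU.
\end{equation}
We denote by $P$ the solution of \eqref{ode} with $c=0$. Values of $q$ outside the grid are rounded up.

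Subsolutions and supersolutions are locally Lipschitz in $s$ and satisfy the equation with $\le$ and $\ge$ respectively, almost everywhere. If they are ordered at the initial time and at the lowest inventory of a rectangle, they are ordered on the whole rectangle. This form of \cite[Proposition 3.1]{GL} follows from scalar comparison, by induction on $q$.

\begin{Lemma}\label{ham}
For $x\in\mathbb R$ and $r>0$,
$$\frac{g(x-r)}{\xi+1/r}\le g(x-r)\frac{1-e^{-\xi r}}{\xi}\le h_\Delta(x)\le\frac{g(x)}\xi.$$
Also $h_\Delta(0)\le\bar h$. If $\bar v<\infty$ and $x\ge0$, then $h_\Delta(x)\le\bar v(1-e^{-\xi x})/\xi+\bar h$.
\end{Lemma}

\textbf{Proof:} For the lower bounds, take $\delta=r-x$ and use $1-e^{-u}\ge u/(1+u)$. For the first upper bound, only $\delta\ge-x$ matters. The last two follow from $1-e^{-\xi(\delta+x)}\le1-e^{-\xi x}+\xi\delta^+$ for $x\ge0$.\qed

\begin{Lemma}\label{basic}
For $s\ge0$ and $q,m\in\Delta\mathbb N$:
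\begin{itemize}
\item[(i)] $P$ is nonincreasing in $s$, $P(s,q)\ge-\bar hs$, and $|U(s,q)-P(s,q)|\le s\max_{[0,q]}|c|$;
\item[(ii)] $-\bar hs\le P(s,q+m)-P(s,q)\le\ell m$;
\item[(iii)] $P(s,q)\ge(q/\Delta)P(s,\Delta)$.
\end{itemize}
\end{Lemma}

\textbf{Proof:} For (i), we have $h_\Delta>0$, the function $-\bar hs$ is a subsolution for $P$, and $P\pm s\max|c|$ are a supersolution and a subsolution for $U$. For (ii), $P(\cdot,\cdot+m)$ solves the same equation as $P$. Their difference is $\ell m$ at time $0$, and it lies in $[-\bar hs,\ell m]$ at $q=0$ up to time $s$. For (iii), let $y(s)=P(s,\Delta)/\Delta$. Then $\partial_s(qy)=-(q/\Delta)h_\Delta(y)\le-h_\Delta(y)$ for $q\ge\Delta$, so $qy$ is a subsolution.\qed

\section{The deadline function}

\begin{Definition}
A \emph{scaling} is a sequence $(\Delta_k,\ell_k)$ with $\Delta_k\to0$ and $\ell_k\to\infty$. Let $U_k,P_k$ be the associated solutions. The scaling has \emph{deadline function} $\tau:(0,\infty)\to[0,\infty]$ if, for all $q>0$ and $s\ge0$,
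$$s<\tau(q)\ \Rightarrow\ P_k(s,q)\to+\infty,\qquad\qquad s>\tau(q)\ \Rightarrow\ \sup_kP_k(s,q)<\infty.$$
We set $\tau(0)=0$.
\end{Definition}

We often drop the index $k$. Let
$$a_k=\gamma\Delta_k\max_{0\le x\le\ell_k}\frac x{g(x)},\qquad b_k=\gamma\Delta_k^2\int_0^{\ell_k}\frac{dx}{g(x)}.$$
In this section we suppose that $a_k\to a$ and $b_k\to b$ in $[0,\infty]$, which is always true along a subsequence. If $\bar v<\infty$, then $a_k\sim\xi\ell/\bar v$ and $b_k=O(\Delta a_k)$.

The function $\chi(\kappa)=-\log(1-\kappa)/\kappa$ increases from $1$ to $\infty$ on $(0,1)$. If $a+b=\infty$, we set $\tau_\pm=\infty$. Otherwise we set
\begin{align*}
\tau_-(q)&=aq+b,\qquad\tau_+(q)=\inf_{0<\kappa<1}\Big(aq\chi(\kappa)+\frac b\kappa\Big)&&\text{if }\bar v=\infty,\\
\tau_-(q)&=\tau_+(q)=\frac{aq}{1-e^{-a\bar v}}\quad(\text{read }q/\bar v\text{ if }a=0)&&\text{if }\bar v<\infty.
\end{align*}
In the first case, the inequality $\chi(\kappa)\le1+\frac{\kappa}{2(1-\kappa)}$ gives $\tau_+(q)\le aq+b+\sqrt{2abq}$.

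\begin{Theorem}[Existence, bounds and concavity]\label{deadline}
A subsequence of the scaling has a deadline function $\tau$, and $\tau_-\le\tau\le\tau_+$. If $a+b<\infty$, then $\tau$ is finite, nondecreasing and concave on $(0,\infty)$. If $\tau_-=\tau_+$, no extraction is needed.
\end{Theorem}

Section 5 shows that both bounds are attained for all finite $a$ and $b$.

\subsection{The lower bound}

\begin{Proposition}\label{lower}
If $S<\tau_-(q)$, then $P_k(S,q)\to+\infty$.
\end{Proposition}

\textbf{Proof:} If $\bar v<\infty$, the subsolution $\ell q-sh_\Delta(\ell)$ and Lemma \ref{ham} give
$$P(S,q)\ge\ell\Big(q-S\bar v\frac{1-e^{-\xi\ell}}{\xi\ell}\Big)-\bar hS\to+\infty.$$

Let $\bar v=\infty$, and suppose that $P(S,q)\le K$ along a subsequence, with $K\ge0$. We show that $S\ge aq+b$. Put
$$J(y,y')=\gamma\Delta^2\int_y^{y'}\frac{dx}{g(x)},\qquad z(s)=\frac{P(s,q)+\bar hS}\Delta,\qquad y_0=\frac{K+\bar hS}\Delta.$$
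On $[0,S]$ we have $DP(s,q)\le z(s)$, hence $z'\ge-g(z)/(\gamma\Delta^2)$. Since $z(S)\le y_0$,
\begin{equation}\label{osgood}
S-s\ge J(y_0,z(s)),\qquad0\le s\le S.
\end{equation}
Now $z(0)\ge\ell$ and $J(0,y_0)=O(\Delta)$, so $S\ge b$. This settles the case $a=0$.

If $a>0$, let $x^*$ attain the maximum in $a_k$. The identity $x^*=a_kg(x^*)/\xi$ shows first that $x^*\to\infty$, and then that $\Delta x^*\to\infty$. The function $y=P(\cdot,\Delta)/\Delta$ also satisfies $y'\ge-g(y)/(\gamma\Delta^2)$, so $y(s_1)\ge x^*$ for $s_1=J(x^*,\ell)$. By Lemma \ref{basic} (iii), $P(s_1,q')\ge x^*q'$ for all $q'$. As $h_\Delta(x^*)\le x^*/a_k$, comparison gives
$$P(s,q)\ge x^*\Big(q-\frac{s-s_1}{a_k}\Big),\qquad s\ge s_1.$$
At $s_2=s_1+a_k(q-\Delta)$ we get $P(s_2,q)\ge\Delta x^*>K$ for large $k$. Hence $s_2<S$ and $z(s_2)\ge x^*$. By \eqref{osgood},
$$S\ge J(x^*,\ell)+a_k(q-\Delta)+J(y_0,x^*)=a_k(q-\Delta)+b_k-O(\Delta).$$
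Letting $k\to\infty$ proves the claim.\qed

\subsection{The upper bound}

We use a traveling wave as a supersolution. In the next lemma, $d(y)$ is a guaranteed drop of the wave between neighboring inventories when its height is $y$.

\begin{Lemma}\label{wave}
Let $R\ge0$ and $\rho,Y>0$. Let $d:\mathbb R_+\to[0,\ell]$ be continuous, with $d(y)\le y$ and $d=\ell$ on $[Y,\infty)$. Put $w(y)=1/h_\Delta(R+d(y))$, and suppose that $\int_{y-d(y)}^yw\le\rho$ for all $y\ge0$. Then
$$P(s,q)\le Rq\qquad\text{whenever }q\in\Delta\mathbb N\text{ and }s\ge\rho q+\Delta\int_0^Yw.$$
\end{Lemma}

\textbf{Proof:} Let $r_0=\Delta\int_0^Yw$. Define a nonincreasing Lipschitz function $\psi$ by $\Delta\int_{\psi(r)}^Yw=r$ for $r\le r_0$, and $\psi=0$ afterwards. Set $Z(s,q)=Rq+\Delta\psi(s-\rho q)$.

Clearly $Z(s,0)\ge0$. The hypothesis at $y=Y+\ell$ gives $\ell w(Y)\le\rho$, so $Z(0,q)\ge\rho q/w(Y)\ge\ell q$. Let $r=s-\rho q<r_0$ and $y=\psi(r)$. The hypothesis says that $\psi(r+\rho\Delta)\le y-d(y)$. Hence $DZ\ge R+d(y)$ and
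$$\partial_sZ=-h_\Delta(R+d(y))\ge-h_\Delta(DZ).$$
For $r>r_0$ we have $\partial_sZ=0$. Thus $Z$ is a supersolution and $P\le Z$.\qed

We shall also use, for $0<\kappa<1$ and $y>0$, the inequality
\begin{equation}\label{chi}
\int_{y-\min(\kappa y,\ell)}^y\frac{dz}{\min(\kappa z,\ell)}\le\chi(\kappa).
\end{equation}
It is an equality for $y\le\ell/\kappa$, and the left side is nonincreasing afterwards.

\begin{Proposition}\label{upper}
If $s>\tau_+(q)$, then $P_k(s,q)$ is bounded.
\end{Proposition}

\textbf{Proof:} Here $a$ and $b$ are finite. Fix $R>0$ and $\kappa,\epsilon\in(0,1)$, and let
$$M=\max_{0\le x\le\ell}\frac x{h_\Delta(2R+x)},\qquad B=\Delta\int_0^\ell\frac{dx}{h_\Delta(2R+x)}.$$
Apply Lemma \ref{wave} with $2R$ in place of $R$, $d(y)=\min(\kappa y,\ell)$ and $Y=\ell/\kappa$. Since $w\le M/d$, inequality \eqref{chi} allows $\rho=M\chi(\kappa)$. Therefore
\begin{equation}\label{MB}
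P(s,q)\le2Rq\qquad\text{if }s\ge M\chi(\kappa)q+B/\kappa.
\end{equation}
Lemma \ref{ham} with $r=R+\epsilon x$ gives
$$\frac1{h_\Delta(2R+x)}\le\frac{\xi+1/(R+\epsilon x)}{g(R+(1-\epsilon)x)}.$$
It follows that $M\le a_k/(1-\epsilon)+1/(\epsilon g(R))$. In $B$, the term $1/(R+\epsilon x)$ contributes $O(\Delta\log(1/\Delta))$ on $\{x\le\Delta^{-2}\}$, and it is $o(\xi)$ elsewhere. Hence $\limsup B\le b/(1-\epsilon)$.

If $\bar v=\infty$, choose $\kappa$ nearly optimal in $\tau_+(q)$, then $\epsilon$ small, then $R$ large. The condition in \eqref{MB} then holds for large $k$.

If $\bar v<\infty$, then $b=0$ and $B\to0$. Lemma \ref{ham} with $r=R+x$ gives $M\le\xi\ell/\big(g(R)(1-e^{-\xi\ell})\big)$, and we take $R$ large and $\kappa$ small.\qed

\subsection{Concavity}

The next lemma is uniform in $\Delta$ and $\ell$. It shows that if an extra time $r$ pays for $m$ extra shares in one state, it does so at all longer horizons, up to an additive term.

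\begin{Lemma}\label{cross}
Let $r\ge0$, $0\le s_1\le S$, $p,m\in\Delta\mathbb N$ and $C=\bar h(S+r)$. If $P(s_1+r,p+m)+C<P(s_1,p)$, then for all $q\in\Delta\mathbb N$,
$$P(S+r,q+m)\le P(S,q)+P(s_1+r,p+m)+2C.$$
\end{Lemma}

\textbf{Proof:} For $s\in[0,S]$, let $e_n(s)=P(s+r,n\Delta+m)-P(s,n\Delta)+C$. By Lemma \ref{basic}, $e_0$ is nonnegative and nonincreasing in $s$, and $e_n(0)$ is nonincreasing in $n$. Since $h_\Delta$ is $C^1$ and increasing,
$$e_n'=\alpha_n(s)(e_{n-1}-e_n),\qquad n\ge1,$$
with continuous coefficients $\alpha_n\ge0$.

Fix $N$. For $0\le j\le N$, let $\mathcal K_j$ be the set of vectors $(e_0,\ldots,e_N)$ that are nonnegative up to index $j$ and nonpositive afterwards. The union $\mathcal K$ of these sets is closed and contains $e(0)$. A small Euler step replaces each $e_n$, $n\ge1$, by a convex combination of $e_n$ and $e_{n-1}$, and replaces $e_0$ by its next prescribed value. Starting from $\mathcal K_j$, only the sign of $e_{j+1}$ can change, so $\mathcal K$ is preserved. The Euler scheme converges, and thus $e(s)\in\mathcal K$ for all $s$ and $N$.

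By hypothesis $e_{p/\Delta}(s_1)<0$, so $e_n(s_1)\le0$ for $n\Delta\ge p$. For $n\Delta\le p$, Lemma \ref{basic} gives
$$e_n(s_1)\le K:=P(s_1+r,p+m)+3C,$$
and $K\ge0$. Hence $e\le K$ at time $s_1$, and $e_0\le K$ afterwards. By comparison, $e\le K$ at time $S$.\qed

\textbf{Proof of Theorem \ref{deadline}:} The last assertion follows from Propositions \ref{lower} and \ref{upper}. In particular we may assume $a+b<\infty$.

Extract a subsequence along which $P_k(s,q)$ converges in $(-\infty,\infty]$ at every rational point. For rational $q>0$, let $\tau_0(q)$ be the infimum of the rational $s$ for which the limit is finite. By Lemma \ref{basic}, $\tau_0$ is nondecreasing. Set $\tau(q)=\sup\{\tau_0(q'):q'\in\mathbb Q\cap(0,q)\}$. This function is nondecreasing and left-continuous, and it lies between $\tau_-$ and $\tau_+$. Let $q$ be a continuity point of $\tau$ and $q_k\to q$. Lemma \ref{basic} shows that $P_k(s,q_k)$ diverges for $s<\tau(q)$ and is bounded for $s>\tau(q)$.

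Let $0<p\le q$ and $m>0$ be such that $p$, $q$, $p+m$ and $q+m$ are continuity points. Take $r>\tau(p+m)-\tau(p)$ and $S>\tau(q)$. If $\tau(p)>0$, choose $s_1\in[0,\tau(p))$ with $s_1+r>\tau(p+m)$. Otherwise choose $s_1=0$. In both cases $P_k(s_1,p)\to\infty$, while $P_k(s_1+r,p+m)$ is bounded. Lemma \ref{cross}, with $p,q,m$ rounded to the grid, shows that $P_k(S+r,q+m)$ is bounded. Hence $\tau(q+m)\le S+r$, and so
$$\tau(q+m)-\tau(q)\le\tau(p+m)-\tau(p).$$
By left-continuity this holds for all $0<p\le q$ and $m>0$. Taking $q=p+m$, we see that the monotone function $\tau$ is midpoint concave. It is thus concave and continuous on $(0,\infty)$, and it is the deadline function of the subsequence.\qed

\section{Limit regime $\Delta\to0$, $\ell\to\infty$}

Fix $T,q_0>0$. A \emph{feasible curve} is a nonincreasing absolutely continuous function $\zeta$ on $[0,T]$ with
$$\zeta(0)=q_0,\qquad\zeta(T)=0,\qquad t+\tau(\zeta(t))\le T\quad\text{for all }t.$$
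We define the constrained Almgren-Chriss cost by
$$\mathcal C_\tau(T,q_0)=\inf_{\zeta\text{ feasible}}\mathcal J(\zeta),\qquad\mathcal J(\zeta)=\int_0^T\big(L(-\zeta'(t))+c(\zeta(t))\big)dt.$$
The classical problem with mandatory liquidation is $\mathcal C_0$. We denote the optimal inventory process by $q^k_t$.

\begin{Theorem}[Joint limit]\label{limit}
Consider a scaling with deadline function $\tau$.
\begin{itemize}
\item If $T<\tau(q_0)$, then $U_k(T,q_0)\to+\infty$.
\item If $T>\tau(q_0)$, then $U_k(T,q_0)\to\mathcal C_\tau(T,q_0)<\infty$, and the infimum is attained by a unique curve $\zeta^*$. If moreover $\sigma>0$, then $\sup_{t\le T}|q^k_t-\zeta^*(t)|\to0$ in probability.
\end{itemize}
\end{Theorem}

\textbf{Proof:} The first assertion follows from Lemma \ref{basic} (i). Let $T>\tau(q_0)$. Then $U_k(T,q_0)$ is bounded, and $\tau$ is continuous on $(0,\infty)$ by Theorem \ref{deadline}. Also, the $U_k$ are uniformly bounded from below on $[0,T]\times[0,q_0]$.

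\emph{Step 1: lower bound.} Let $v_t=\Lambda(\delta_t^*)1_{q_t>0}$ be the optimal speed. Equation \eqref{ode} and $1-e^{-u}\le u$ give $\partial_sU\ge c+L(v)-vDU$ at the optimal speed. By Dynkin's formula,
\begin{equation}\label{dynkin}
U(T,q_0)\ge\E\Big[\int_0^t\big(L(v_u)+c(q_u)\big)du+U(T-t,q_t)\Big],\qquad0\le t\le T.
\end{equation}
Let $\zeta_k(t)=\E q^k_t$, so that $\zeta_k'=-\E v_t$. Taking $t=T$ and using Jensen's inequality,
\begin{equation}\label{jensen}
U_k(T,q_0)\ge\mathcal J(\zeta_k)+\frac{\gamma\sigma^2}2\int_0^T\mathrm{Var}(q^k_t)\,dt+\ell_k\zeta_k(T).
\end{equation}
Since $L$ is superlinear, the $\zeta_k'$ are uniformly integrable. Every subsequence therefore has a further subsequence along which $\zeta_k\to\zeta$ uniformly and $\zeta_k'\to\zeta'$ weakly in $L^1$. By convexity and lower semicontinuity of $L$, we have $\mathcal J(\zeta)\le\liminf\mathcal J(\zeta_k)$. Also $\zeta(T)=0$ by \eqref{jensen}.

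Suppose that $\tau(\zeta(t))>T-t$ for some $t$. Then $\tau(p)>T-t$ for some $p\in(0,\zeta(t))$, and $U_k(T-t,\cdot)\to\infty$ uniformly on $[p,q_0]$ by Lemma \ref{basic}. But $\E U_k(T-t,q^k_t)$ is bounded by \eqref{dynkin}. Hence $\Pb(q^k_t\ge p)\to0$ and $\zeta(t)\le p$, a contradiction. Thus $\zeta$ is feasible and $\mathcal C_\tau\le\liminf U_k(T,q_0)<\infty$.

\emph{Step 2: creating slack.} Let $\zeta$ be feasible with finite cost, and let $0<\epsilon<t_0<T-\tau(q_0)$. Define $\tilde\zeta$ to be affine from $q_0$ to $\zeta(t_0)$ on $[0,t_0-\epsilon]$, equal to $\zeta(\cdot+\epsilon)$ on $[t_0-\epsilon,T-\epsilon]$, and zero afterwards. Then
\begin{equation}\label{slack}
t+\tau(\tilde\zeta(t))\le T-\epsilon\qquad\text{whenever }\tilde\zeta(t)>0.
\end{equation}
The mean speed $v$ of $\zeta$ on $[0,t_0]$ satisfies $t_0L(v)\le\int_0^{t_0}L(-\zeta')<\infty$, so $L$ is continuous at $v$. Hence $\limsup_{\epsilon\to0}\mathcal J(\tilde\zeta)\le\mathcal J(\zeta)+2t_0\max_{[0,q_0]}|c|$.

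Interpolating $\tilde\zeta$ linearly on a fine mesh does not increase the integral of $L$, and it changes the integral of $c$ by an arbitrarily small amount. It therefore suffices to bound $\limsup U_k(T,q_0)$ by the cost of a nonincreasing piecewise affine curve from $q_0$ to $0$ with three properties: its speeds are below $\bar v$, its mesh is smaller than $\epsilon$, and its nodes $(t_i,p_i)$ satisfy \eqref{slack}.

\emph{Step 3: upper bound.} We claim that
\begin{equation}\label{segment}
\limsup U_k(T-t_i,p_i)\le\limsup U_k(T-t_{i+1},p_{i+1})+\text{cost of the $i$-th segment}.
\end{equation}
If $p_i=p_{i+1}$, this follows from $\partial_sU\le c$. Otherwise, take $v<\bar v$ slightly above the speed of the segment. Let $Q_t$ start from $p_i$ at time $t_i$, jump by $-\Delta$ at rate $v/\Delta$, and stop at $p_{i+1}$. Choosing $\delta=-f(v)$ in $h_\Delta$ gives
$$\partial_sU\le c-\frac v\xi\big(1-e^{-\xi(DU-f(v))}\big).$$
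Together with $\partial_sU\le c$ at $p_{i+1}$, this shows that
$$\exp\Big(\gamma\Big(\int_{t_i}^tc(Q_u)du+f(v)(Q_{t_i}-Q_t)+U(T-t,Q_t)\Big)\Big)$$
is a submartingale. By \eqref{slack}, $\tau(p_i)<T-t_{i+1}$. By Lemma \ref{basic}, the value of the submartingale at $t_{i+1}$ is thus bounded uniformly in $k$.

By the law of large numbers, $Q_t\to\max(p_i-v(t-t_i),p_{i+1})$ uniformly in probability, and $Q$ has stopped by time $t_{i+1}$ with probability tending to $1$. We use bounded convergence and then let $v$ decrease to the speed of the segment. This proves \eqref{segment}. Summing over $i$ gives $\limsup U_k(T,q_0)\le\mathcal C_\tau$.

\emph{Step 4: trajectories.} Every limit $\zeta$ in Step 1 is now a minimizer. The feasible set is convex because $\tau$ is monotone, and $\mathcal J$ is strictly convex where it is finite. The minimizer $\zeta^*$ is thus unique, and $\zeta_k\to\zeta^*$ uniformly. If $\sigma>0$, then \eqref{jensen} forces $\int_0^T\mathrm{Var}(q_t^k)dt\to0$, so $q^k\to\zeta^*$ in $L^2(dt\otimes\Pb)$. The paths $q^k$ are nonincreasing and nonnegative, $q_0^k\to q_0$, and $\zeta^*$ is continuous and ends at $0$. The convergence is therefore uniform in probability.\qed

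When the horizon is too short, the agent sells a block at once in order to reach the permitted region.

\begin{Proposition}[Initial block]\label{block}
Consider a scaling with deadline function $\tau$. Suppose that $\bar v=\infty$ and $T<\tau(q_0)$, and let $\hat q=\sup\{q\ge0:\tau(q)\le T\}$. Then $\hat q<q_0$ and
$$\lim_{t\downarrow0}\ \limsup_k\ \E|q^k_t-\hat q|=0.$$
\end{Proposition}

\textbf{Proof:} The inequality $\hat q<q_0$ follows from Theorem \ref{deadline}. We first check that $U$ is convex in $q$. Let $x_n=DU(\cdot,n\Delta)$, $H_n=h_\Delta(x_n)$ and $H_0=0$. Then
$$\Delta(x_{n+1}-x_n)'=\gamma\sigma^2\Delta^2-(H_{n+1}-H_n)+(H_n-H_{n-1}),\qquad x_n(0)=\ell.$$
By induction on $n$ and scalar comparison, $x_{n+1}\ge x_n$.

Let $\hat q<p<q_0$. On $[0,T]\times[p,q_0]$ we have $DU\ge U/q\to\infty$ uniformly. By \eqref{quote}, $\delta^*+\Lambda(\delta^*)/\Lambda'(\delta^*)\le-DU$. The left side is an increasing function of $\delta^*$, so $\delta^*\to-\infty$, and the optimal speed on this set is at least some $V_k\to\infty$. As $q_0+\Delta\ge\E\int_0^tv_udu\ge tV_k\Pb(q_t\ge p)$, we get $\Pb(q_t\ge p)\to0$ for each $t>0$.

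If $\hat q>0$, let $0<p<p'<\hat q$. Concavity and $\tau(q_0)>T$ give $\tau(p')<T$. For $0<t_1<T-\tau(p')$, the $U_k$ are uniformly bounded on $[T-t_1,T]\times[0,p']$. By convexity, $DU\le K$ there for $q\le p$, with $K$ independent of large $k$. Since $\delta^*\ge-DU$, the speed in these states is at most $g(K)$. Hence $\E(p-q_t)^+\le\Delta+g(K)t$ for $t\le t_1$. Letting $p$ approach $\hat q$ from both sides completes the proof.\qed

\section{Regularly varying intensities}

The bounds of Theorem \ref{deadline} differ only when $\bar v=\infty$ and $0<a,b<\infty$. We close this gap when $g$ is regularly varying, that is, when $g(px)/g(x)\to p^\alpha$ as $x\to\infty$, for some index $\alpha$ and all $p>0$.

Let $\lambda(x)=\xi x/g(x)$, and let $\nu_k$ be the image under $\lambda$ of the measure
$$\frac{\gamma\Delta^2}{g(x)}dx=\Delta\lambda(x)\frac{dx}x\qquad\text{on }(0,\ell].$$
It has mass $b_k$ and is supported in $[0,a_k]$. For $0<\lambda<\rho$, define $\kappa_\rho(\lambda)\in(0,1)$ by $\lambda\chi(\kappa_\rho(\lambda))=\rho$, and set $\kappa_\rho(0)=1$. This function is continuous and decreasing on $[0,\rho)$.

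\begin{Theorem}[The possible deadline functions]\label{rv}
Suppose that $g$ is unbounded and regularly varying. If $a_k\to a<\infty$ and $\nu_k$ converges weakly to a finite measure $\nu$, then the scaling has the deadline function
\begin{equation}\label{formula}
\tau(q)=\inf_{\rho>a}\big(\rho q+W(\rho)\big),\qquad W(\rho)=\int_{[0,a]}\frac{\nu(d\lambda)}{\kappa_\rho(\lambda)}.
\end{equation}
Conversely, every $a\in[0,\infty)$ and every finite measure $\nu$ on $[0,a]$ arise in this way from some admissible intensity of index $1$ and some scaling.
\end{Theorem}

A point mass $b$ at $0$ gives $\tau=\tau_-$, and a point mass $b$ at $a$ gives $\tau=\tau_+$. Neither bound of Theorem \ref{deadline} can therefore be improved in terms of $a$ and $b$.

\textbf{Proof:} By Theorem \ref{deadline}, it suffices to prove \eqref{formula} for each subsequence that has a deadline function. We may also assume $a,b>0$, where $b$ is the mass of $\nu$. If $\alpha>1$, then $1/g$ is integrable on $\mathbb R_+$ and $b=0$. If $\alpha<1$, Karamata's theorem \cite{BGT} gives $\int_0^\ell dx/g\sim\ell/((1-\alpha)g(\ell))$, so $b_k=O(\Delta a_k)$ and again $b=0$. Hence $\alpha=1$. Since $g$ is monotone,
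\begin{equation}\label{uct}
g(px)/g(x)\to p\quad\text{as }x\to\infty,\text{ uniformly in }p\in[0,1].
\end{equation}
Let $X=\Delta^{-3/2}$. Since $x/g(x)$ is slowly varying, it is $O(x^{1/3})$. The scaling $(\Delta,X)$ thus has $a=b=0$. In particular, $\ell>X$ for large $k$. Since $\xi X\to\infty$, Lemma \ref{ham} with $r$ a small multiple of $x$ shows that $h_\Delta(x)\sim g(x)/\xi$ uniformly in $x\ge X$.

Fix $a<a'<\rho$ and $\epsilon\in(0,1)$. For large $k$, $\lambda\le a'$ on $[0,\ell]$.

\emph{Step 1: $\tau(q)\le\rho q+W(\rho)$.} Let $\tilde\kappa=\min(\kappa_\rho,1-\epsilon)$ and $\kappa_0=\tilde\kappa(a')$. We apply Lemma \ref{wave} with
$$R=X,\qquad d(y)=\min\big(\tilde\kappa(\lambda(y\wedge\ell))\,y,\ \ell\big),\qquad Y=\ell/\kappa_0.$$
First, $\int_0^Xw\le(1+o(1))\lambda(X)\to0$. Next, let $y>X$, $\lambda_y=\lambda(y\wedge\ell)$ and $z\in[y-d(y),y]\subset[\epsilon y,y]$. The ratio $d(z)/(y\wedge\ell)$ lies in $[\epsilon\kappa_0,1]$. By \eqref{uct} and the uniform continuity of $\tilde\kappa$ on $[0,a']$, we have, uniformly in $y$ and $z$,
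$$w(z)\le(1+o(1))\frac{\lambda_y}{d(z)}=(1+o(1))\frac{\lambda_y}{\min(\tilde\kappa(\lambda_y)z,\ell)}.$$
By \eqref{chi}, $\int_{y-d(y)}^yw\le(1+o(1))\lambda_y\chi(\tilde\kappa(\lambda_y))\le\rho+o(1)$. The same estimate at $z=y$ gives $\int_\ell^Yw=O(1)$ and
$$\Delta\int_0^Yw\le\int\frac{d\nu}{\tilde\kappa}+o(1).$$
Thus, if $s>\rho q+\int d\nu/\tilde\kappa$ and $k$ is large, then $P(s,q')\le Xq'$ at all grid points up to $q$. We compare with the solution for the scaling $(\Delta,X)$, started at time $s$. By Proposition \ref{upper}, $P(s',q)$ is bounded for each $s'>s$. It remains to let $\epsilon\to0$.

\emph{Step 2: $\sup_{q>0}(\tau(q)-\rho q)\ge W(\rho)$.} For $\lambda\in[0,a']$, set $\beta=1-\kappa_\rho(\lambda)$ and $I(\beta)=1-\beta+\beta\log\beta$. Then $I(\beta)\in[I_0,1]$ for some $I_0>0$, and the definition of $\kappa_\rho$ gives
\begin{equation}\label{dual}
\lambda-\rho\beta=\frac{\lambda I(\beta)}{\kappa_\rho(\lambda)}.
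\end{equation}
Let $F_n(t)=e^{-t}\sum_{i=0}^nt^i/i!$ and $F_{-1}=0$. Stirling's bound gives $F_n(t)\ge e^{-tI(n/t)}/(e\sqrt t)$ for $0\le n\le t$ and $t\ge1$. As $I$ is uniformly continuous on $[0,1]$, we can fix $K$ so large that, with $K'=(1+\epsilon)K$,
$$F_n(t)\ge2e^{-K'}\qquad\text{for }t=K/I(\beta),\ n=\lfloor\beta t\rfloor\text{ and all }\lambda\in[0,a'].$$
Let $Y_j=\ell e^{-jK'}$, and let $N$ be the first index with $Y_N<X$. Denote by $\beta_j,t_j,n_j$ the quantities associated with $\lambda_j=\lambda(Y_j)$, and put
$$s_j=\Delta\sum_{i<j}\lambda_it_i,\qquad p_j=\Delta+\Delta\sum_{i<j}n_i.$$
By \eqref{uct}, $\lambda/\lambda_j\to1$ on $[Y_{j+1},Y_j]$, uniformly in $j<N$. Hence $K'\Delta\sum_{j<N}\lambda_j\Psi(\lambda_j)\to\int\Psi\,d\nu$ for every continuous $\Psi$. In particular $s_N$ is bounded by a constant $S$. By \eqref{dual},
\begin{equation}\label{gain}
s_N-\rho(p_N-\Delta)\ge K\Delta\sum_{j<N}\frac{\lambda_j}{\kappa_\rho(\lambda_j)}\longrightarrow\frac{W(\rho)}{1+\epsilon},
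\end{equation}
so $p_N$ is bounded too.

We prove by induction on $j$ that, for large $k$,
\begin{equation}\label{induction}
P(s_j,q)\ge\Delta Y_j-\bar hS\qquad\text{for all }q\ge p_j.
\end{equation}
This is clear for $j=0$. Let $\omega_k\to0$ be the largest error in \eqref{uct} over $x\ge X$. For $n\ge-1$ and $u=(s-s_j)/(\Delta\lambda_j)\in[0,t_j]$, set
$$Z(s,p_j+n\Delta)=\Delta Y_j\big(F_n(u)-\omega_ku\big)-\bar hS.$$
For $n\ge0$, let $\pi_n=F_n-F_{n-1}\in[0,1]$. Then $DZ=Y_j\pi_n$ and
$$\partial_sZ=-\frac{g(Y_j)}\xi(\pi_n+\omega_k)\le-\frac{g(Y_j\pi_n)}\xi\le-h_\Delta(DZ).$$
Also $Z\le P$ for $n=-1$ by Lemma \ref{basic}, and for $s=s_j$ by \eqref{induction}. Thus $Z\le P$. Taking $u=t_j$ and $n\ge n_j$ gives \eqref{induction} at rank $j+1$, as soon as $\omega_kK/I_0\le e^{-K'}$.

It follows that $P(s_N,p_N)\ge\Delta Xe^{-K'}-\bar hS\to\infty$. If $(s,p)$ is a limit point of $(s_N,p_N)$, Lemma \ref{basic} gives $\tau(q)\ge s$ for all $q>p$. With \eqref{gain}, and letting $\epsilon\to0$, this proves the step.

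\emph{Step 3: duality.} We have shown that $W(\rho)=\sup_{q>0}(\tau(q)-\rho q)$ for all $\rho>a$. By Theorem \ref{deadline}, $\tau$ is concave and $\tau(q)/q\to a$ at infinity. At each $q$ it therefore has a supergradient $\rho_0\ge a$. For $\rho>\rho_0$ we have $W(\rho)\le\tau(q)-\rho_0q$. Letting $\rho\downarrow\rho_0$ and using Step 1 gives \eqref{formula}.

\emph{Step 4: the converse.} If $a=0$, take $g(x)=x$ for $x\ge1$ and $\gamma\Delta^2\log\ell\to\nu(\{0\})$. If $a>0$, choose finitely supported measures on $(0,a]$ that charge $a$ and converge to $\nu$. We construct $g(x)=xe^{-G(\log x)}$ for $x\ge1$, with $G$ smooth and zero near $0$. For $x\le1$, we extend $g$ as in Section 2.1.

Suppose that $G$ is defined up to $\log\ell_{k-1}$ and is constant near that point. Let the $k$-th measure have masses $m_i$ at points $\lambda_i$. For a small $\Delta_k$, continue $G$ by one plateau for each $i$, of height $\log(\lambda_i/(\gamma\Delta_k))$ and length $m_i/(\Delta_k\lambda_i)$. Reach each plateau through a rescaled copy, of length $\Delta_k^{-1/2}$, of a fixed smooth monotone step. Let $\log\ell_k$ be the end of the last plateau.

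The plateaus give exactly the prescribed masses in $\nu_k$. As $\Delta_k\to0$ with $k$ fixed, the remaining mass is $O(\Delta_k^{1/2})$, eventually $a_k=a$, and $|G'|+|G''|=O(\Delta_k^{1/2}\log(1/\Delta_k))$ on the new part. Choose $\Delta_k$ so that $\Delta_k$, the remaining mass and $|G'|+|G''|$ are all below $1/(k+10)$. Then $\nu_k\to\nu$, and $G'\to0$ makes $g$ regularly varying of index $1$. Finally, with $p=1-G'$, we have $g'=pg/x>0$ and $gg''/g'^2=(p^2-p-G'')/p^2<2$. The intensity is therefore admissible.\qed

\section{Consequences for Almgren-Chriss models}

\subsection{The exact range of the classical limit}

\begin{Corollary}\label{range}
Suppose that $\bar v=\infty$, and let
$$\mathcal I=\int_0^\infty\frac{dx}{g(x)}=\int_{\Lambda(0)}^\infty\frac{f(v)}{v^2}\,dv.$$
\begin{itemize}
\item[(i)] A scaling satisfies $U_k(T,q_0)\to\mathcal C_0(T,q_0)$ for all $T,q_0>0$ if and only if $a_k+b_k\to0$.
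\item[(ii)] Every scaling has this property if and only if $\mathcal I<\infty$.
\end{itemize}
\end{Corollary}

\textbf{Proof:} The two integrals agree by Fubini's theorem. If $a_k+b_k\to0$, then $\tau=0$ and Theorem \ref{limit} applies. Otherwise $a+b>0$ along a subsequence. Along it, $U_k(T,q_0)\to\infty$ for $T<aq_0+b$, whereas $\mathcal C_0$ is finite. This proves (i).

If $\mathcal I<\infty$, then $x/g(x)\le\mathcal I$ by monotonicity, so $a_k\le\gamma\Delta\mathcal I$ and $b_k\le\gamma\Delta^2\mathcal I$. If $\mathcal I=\infty$, we can choose $\ell_k$ so that $b_k=1$.\qed

\subsection{Power-law impact}

Let $f(v)=\eta v^\phi$ for large $v$, so that $g(x)=(x/\eta)^{1/\phi}$ for large $x$. Theorems \ref{deadline} and \ref{limit} give three regimes.

\emph{Concave impact, $\phi<1$.} Here $\mathcal I<\infty$, and the limit is $\mathcal C_0(T,q_0)$ however fast the penalty grows. The same is true for exponential intensities.

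\emph{Linear impact, $\phi=1$.} Here $a=0$. If $\gamma\eta\Delta^2\log\ell\to b$, then $\tau=b$ on $(0,\infty)$ and
$$U_k(T,q_0)\longrightarrow\begin{cases}\mathcal C_0(T-b,q_0)&\text{if }b<T,\\+\infty&\text{if }b>T.\end{cases}$$
The classical limit thus holds for penalties as large as $e^{o(1/\Delta^2)}$. At the next scale, every shorter horizon appears as a limit. When $b>T$, Proposition \ref{block} shows that the whole portfolio is sold at once.

\emph{Convex impact, $\phi>1$.} If $\gamma\eta^{1/\phi}\Delta\ell^{1-1/\phi}\to a<\infty$, then $b=0$ and $\tau(q)=aq$. The critical penalty is now only of order $\Delta^{-\phi/(\phi-1)}$. For $aq_0<T$, the limit is the Almgren-Chriss problem under the constraint $a\zeta(t)\le T-t$. For $aq_0>T$, the cost diverges and the agent starts with a block of $q_0-T/a$ shares.

\section*{Conclusion}

For unbounded intensities and constant penalties per share, the limit theorem of \cite{GL} extends to mandatory liquidation, for all horizons and positions, exactly when $a_k+b_k\to0$. Beyond this range, non-execution risk either makes the cost diverge or leaves a concave deadline in the limit problem. Linear impact, the original specification of Almgren and Chriss, is the borderline power law. We have not treated the boundary case $T=\tau(q_0)$ or penalties per share that depend on the inventory. When $0<a,b<\infty$ and the intensity is not regularly varying, we obtain concavity and optimal bounds, but no formula.

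\end{document}
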